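# Lifelong Learning in Rotating Task Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Pentina and Lampert illustrate lifelong learning in a changing environment by linear classification tasks in the plane, each obtained from its predecessor by the same rotation. We ask how well the latest of $n$ such tasks can be learned in $\mathbb R^d$, from $m$ examples per task, when the rotation and the data distribution are unknown and arbitrary. First, we show that the excess error vanishes as $n$ grows, even for $m=1$ and without any margin or density assumption. Second, we determine the cost. For separable tasks and $n\ge d^4$, the minimax error is $d^4/(nm)$ up to logarithmic factors, although a rotation has fewer than $d^2$ parameters. For small margins $\gamma$ the numerator becomes $d^2\min\{d^2,\log(1/\gamma)\}$. If volume-preserving linear maps are allowed in place of rotations, no number of tasks makes the error vanish.

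## 1 Introduction

A lifelong learner should need less data for a new task the more tasks it has seen. Baxter [2] made this precise for tasks drawn independently from a fixed environment. Pentina and Lampert [1] allow the environment to change, and propose to learn an algorithm that transfers information between consecutive tasks. In their example, a planar data distribution turns by a constant angle at every step. Their bound helps to select a good angle, but it contains a term of order $1/\sqrt m$ that additional tasks do not reduce.

This example raises a question of its own. If the rotation were known, all $nm$ examples could be turned into an i.i.d. sample for the latest task. *How much of this benefit remains when the rotation is unknown?* It is not clear that any does. The data can lie arbitrarily close to the decision boundary, so no fixed accuracy in estimating the rotation is sufficient.

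To our knowledge, earlier results do not answer this question. Bounds for drifting concepts [3, 4] require consecutive tasks to be close and have an error floor that depends on the drift. Here, consecutive tasks can have disjoint supports. Structured change has been studied for distributions that move along a line of mixtures [5] and for concept sequences with i.i.d. inputs [6]. Tasks related by transformations appear in multi-task learning [7] and continual regression [8]. Capacity arguments in the style of [6] control the *average* error over the observed tasks, which does not bound the error on the last one. Sequential covers do give online guarantees without a margin, but the results of [9] concern i.i.d. inputs.

In this work we first give a learner that succeeds for every rotation and every distribution. As in [10], it builds a finite list of predictors from unlabeled data and uses the labels to choose among them. The main step is a rigidity property: in suitable coordinates, a rotation that preserves the *directions* of most data points cannot greatly increase their *lengths*. This lets us extrapolate in time without knowing the scale of the margin.

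Second, we show that the resulting fourth power of $d$ is necessary. A small change of the environment can displace the decision boundary by any trigonometric polynomial in time with degree of order $d^2$. Polynomials of degree $k$ can concentrate on a $1/k^2$ fraction of an interval near its endpoint. This effect is classical and is known to matter for exponential sums [11] and for signal prediction [12]. We show that rotations realize it with $k\asymp d^2$.

## 2 Preliminaries

Inputs lie in $\mathbb R^d\setminus\{0\}$, where $d\ge2$, and labels lie in $\{-1,1\}$. We write $\bar x=x/\|x\|$ and $\ell=\log(3nm)$. Matrix norms are operator norms. The constants $c,C$, and those in $O(\cdot)$, are absolute.

For an invertible matrix $M$ and $(z,y)\sim D$, let $MD$ be the law of $(Mz,y)$. We use the same notation for unlabeled distributions.

**Definition 1** (Rotating environment). A rotating environment is a pair $\mathcal E=(D,R)$ with $R\in SO(d)$. Its $t$-th task has distribution $D_t=R^tD$. It has *margin* $\gamma\ge0$ if some unit vector $w$ satisfies $y\langle w,\bar z\rangle>\gamma$ almost surely under $D$.

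The learner receives $m$ examples from each of $D_1,\dots,D_n$, all independent. It may be randomized and may output any classifier, including a Gibbs classifier. The error of $h$ on $D_t$ is denoted by $\mathrm{er}_t(h)$. The best error of a linear classifier is the same on all tasks:
$$\mathrm{er}^*=\inf_w D\{y\langle w,z\rangle\le0\}.$$
Our main object is the minimax error on the latest task,
$$\mathcal R_\gamma=\inf_{\text{learners}}\ \sup_{\mathcal E\text{ with margin }\gamma}\mathbf E\,\mathrm{er}_n(h).$$
The case $\gamma=0$ assumes only separability. For $V\in SO(d)$ we write $V\mathcal E=(VD,VRV^{-1})$ for the environment with tasks $VD_t$.

We use the following form of Warren's theorem [13]: *$M$ real polynomials of degree at most $g\ge1$ in $p$ variables realize at most $(8egM)^p$ sign vectors in $\{-,0,+\}^M$.*

**Lemma 1.** *Let $a_i,b_i$, $i\le M$, be polynomials of degree at most $g$ in $p$ variables. Suppose that $b_i>0$ and $f_i=a_i/\sqrt{b_i}\in[-1,1]$ on a set $\Omega$. For $\zeta\in(0,1]$, one can choose at most $(32egM/\zeta)^p$ points of $\Omega$ so that every $\omega\in\Omega$ has a representative $\omega'$ among them with $\max_i|f_i(\omega)-f_i(\omega')|\le\zeta$.*

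*Proof.* Choose one point for each sign vector realized on $\Omega$ by the polynomials $a_i$ and $a_i^2-(j\zeta)^2b_i$, for integers $1\le j\le1/\zeta$. ∎

All such choices below are made from semialgebraic families, so they can be made measurably. We also need the $\varepsilon$-net theorem [14], whose proof does not require identical distributions.

**Lemma 2.** *Let $\xi_1,\dots,\xi_M$ be independent, let $\mathcal C$ be a family of sets with at most $\Pi$ traces on any $2M$ points, and let $\beta\ge8$. With probability at least $1-2\Pi\,2^{-\beta/2}$, every $B\in\mathcal C$ with $\sum_i\Pr(\xi_i\in B)\ge\beta$ contains some $\xi_i$.*

*Proof.* If such a set is missed, then by Chebyshev's inequality an independent copy of the sample hits it at least $\beta/2$ times with probability at least $1/2$. Swap each $\xi_i$ with its copy independently with probability $1/2$. This preserves the joint law. For each trace with at least $\beta/2$ hits, all of them land in the copy with probability at most $2^{-\beta/2}$. ∎

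## 3 Learning the latest task

We first reduce the problem to finding a short list of classifier sequences. Online aggregation of a list controls the average error over time. To pass to the last task, we randomize the coordinate system. This standard symmetrization makes the quality of a procedure independent of when it is applied, which is the kind of property assumed in [1].

**Lemma 3.** *Consider a family of environments closed under $\mathcal E\mapsto V\mathcal E$ for all $V\in SO(d)$. Suppose that from the first $n'<n$ tasks one can construct a list $\mathcal L$ of at most $e^H$ sequences $(h_t)_{n'<t\le n}$ such that, throughout the family,*
$$\mathbf E\min_{h\in\mathcal L}\max_{n'<t\le n}\mathrm{er}_t(h_t)\le \mathrm{er}^*+\rho .$$
*Then for every $\lambda\in(0,1]$ there is a learner that satisfies, throughout the family,*
$$\mathbf E\,\mathrm{er}_n(h)\le(1+\lambda)(\mathrm{er}^*+\rho)+\frac{2H}{\lambda(n-n')m}.\tag{1}$$

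*Proof.* Run exponential weights with rate $\lambda$ over $\mathcal L$ on the examples of tasks $n'+1,\dots,n$. If the best sequence makes $M^*$ mistakes, the total loss of the Gibbs predictors is at most $(\lambda M^*+H)/(1-e^{-\lambda})$ [15, Theorem 2.4]. Let $e_{t,i}(\mathcal E)$ be the expected error on $D_t$ of the predictor held before example $i$ of task $t$. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, the average of the $e_{t,i}(\mathcal E)$ is at most the right side of (1).

The learner draws $(t,i)$ uniformly and draws $V$ from the Haar measure on $SO(d)$. It discards the first $n-t$ tasks, renumbers the others as $1,\dots,t$, and multiplies their inputs by $V$. It then runs the above procedure, including the construction of the list, until just before example $(t,i)$. It returns the current predictor composed with $V$.

The transformed data come from $VR^{n-t}\mathcal E$, and $VR^{n-t}$ is Haar distributed for every $t$. The expected error is therefore the average of $\mathbf E_V\,e_{t,i}(V\mathcal E)$ over $(t,i)$. ∎

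With a margin, a fixed list is sufficient.

**Theorem 1.** *For $\gamma\in(0,1)$, we have $\mathcal R_\gamma\le Cd^2\log(3n/\gamma)/(nm)$.*

*Proof.* List the sequences $h_t(x)=\operatorname{sign}\langle Q^tv,x\rangle$, where $Q$ ranges over a $\gamma/(2n)$-net of $SO(d)$ and $v$ over a $\gamma/2$-net of the unit sphere. By the volume bound, $(6n/\gamma)^{d^2+d}$ sequences suffice. One of them has $\|Q^tv-R^tw\|\le\gamma$ for all $t\le n$ and makes no errors. Apply Lemma 3 with $n'=0$ and $\lambda=1$. ∎

To remove the dependence on $\gamma$ we need three geometric facts. The first is that a change of coordinates gives most points a margin while keeping their directions spread out. The matrix used is an M-estimator of scatter [16], a relative of Forster's transform [17].

**Lemma 4.** *Let $z\sim\mu$ satisfy $\mathbf E\,\bar z\bar z^\top\succ\varepsilon I$, where $\varepsilon>0$, and $\langle w,z\rangle\ne0$ almost surely. There are an invertible $S$ and a unit vector $u$ such that*
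$$\mathbf E\,\overline{Sz}\,\overline{Sz}^{\top}\succeq\varepsilon I,\qquad
\mu\big\{\operatorname{sign}(\langle w,z\rangle)\,\langle u,\overline{Sz}\rangle<\sqrt\varepsilon\big\}\le2d\varepsilon .$$

*Proof.* On positive definite matrices define
$$F(\Sigma)=\frac1\varepsilon\,\mathbf E\frac{zz^\top}{\langle w,z\rangle^2+z^\top\Sigma^{-1}z}.$$
This map is continuous and preserves the semidefinite order. By dominated convergence, $F(aI)/a$ tends to $\varepsilon^{-1}\mathbf E\bar z\bar z^\top\succ I$ as $a\to0$, and to zero as $a\to\infty$. Hence $F(aI)\succeq aI$ and $F(bI)\preceq bI$ for some $0<a<b$. The iterates of $F$ starting at $aI$ increase and stay below $bI$, so they converge to a fixed point $\Sigma$. With $S=\Sigma^{-1/2}$,
$$\mathbf E\frac{(Sz)(Sz)^\top}{\langle w,z\rangle^2+\|Sz\|^2}=\varepsilon I.\tag{2}$$
This implies the first claim.

Taking traces in (2) gives $\mu\{\|Sz\|>|\langle w,z\rangle|\}\le2d\varepsilon$. Evaluating the quadratic form (2) at $S^{-1}w$ gives $\varepsilon\|S^{-1}w\|^2\le1$. Since $\langle S^{-1}w,Sz\rangle=\langle w,z\rangle$, the second claim holds with $u=\overline{S^{-1}w}$. ∎

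The matrix $S$ can be arbitrarily ill-conditioned, so a rotation written in the new coordinates can have arbitrarily large norm. The second fact rules this out for rotations that preserve most directions.

**Lemma 5** (Rigidity). *Let $v$ be a random unit vector with $\mathbf E\,vv^\top\succeq\alpha I$, where $\alpha>0$. Let $U$ be similar to a rotation. If $\Pr\{\|\overline{Uv}-v\|>\alpha/4\}\le\alpha/2$, then $\|U\|\le4d/\alpha$.*

*Proof.* Let $B$ be the event $\|\overline{Uv}-v\|\le\alpha/4$, and put $\Gamma=\mathbf E[vv^\top\mathbf 1_B]$. Then $(\alpha/2)I\preceq\Gamma\preceq I$. On $B$,
$$v^\top\Gamma^{-1}\overline{Uv}\ \ge\ v^\top\Gamma^{-1}v-\frac2\alpha\cdot\frac\alpha4\ \ge\ \frac12 .$$
The trace of a rotation is at most $d$, so
$$d\ge\operatorname{tr}U=\mathbf E[v^\top\Gamma^{-1}Uv\,\mathbf 1_B]\ge\tfrac12\,\mathbf E[\|Uv\|\mathbf 1_B]\ge\tfrac12\|U\Gamma\|.$$
Thus $\|U\|\le\|U\Gamma\|\,\|\Gamma^{-1}\|\le4d/\alpha$. ∎

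The third fact is an elementary form of Turán's inequality [18].

**Lemma 6.** *Let $X_t=\sum_{j=1}^k\omega_j^tC_j$, with complex matrices $C_j$ and $|\omega_j|=1$. If $\|X_t\|\le\delta$ for $t=t_1,\dots,t_1+k-1$, then $\|X_t\|\le(3n)^{k-1}\delta$ for $t=t_1,\dots,t_1+n$.*

*Proof.* For $k=1$ the norm is constant. For $k>1$, the sequence $Y_t=X_{t+1}-\omega_kX_t$ has $k-1$ terms and norm at most $2\delta$ at its first $k-1$ times. By induction and $\|X_{t+1}\|\le\|X_t\|+\|Y_t\|$, we get $\|X_t\|\le\delta+2n(3n)^{k-2}\delta\le(3n)^{k-1}\delta$. ∎

We now fix the parameters
$$k=d^2+1,\qquad N=\lfloor n/5\rfloor,\qquad J=\lceil\log_2(2knm)\rceil,\qquad \varepsilon=\frac{C_0Jd^2\ell}{nm},$$
where $C_0\ge32$ is a sufficiently large absolute constant. Until Theorem 3 we assume $n\ge10d^2$ and $\varepsilon<1/(2d)$. In particular, $k\le N$ and $J=O(\ell)$. We compare invertible matrices by
$$\Delta_\mu(A,A')=\mu\{z:\|\overline{Az}-\overline{A'z}\|>\varepsilon/8\}.$$
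Directions are bounded, so they can be matched by a finite list even when the matrices are unbounded.

**Lemma 7.** *Let $\Omega\subseteq GL(d)\times SO(d)$ be semialgebraic. Given at most $nm$ pairs $(t,x)$ with $t\le N$, one can list $e^{O(d^2\ell)}$ elements of $\Omega$, and assign a listed representative to every element of $\Omega$, so that the following holds.*

*Fix $\mu$, $(S,R)\in\Omega$ and $p\in[1/J,1]$. For each $t\le N$ draw $m$ inputs from $R^t\mu$ and keep each with probability $p$, all independently. With probability at least $1-1/(nm)$, the representative $(A,Q)$ of $(S,R)$ satisfies*
$$\frac1N\sum_{t=1}^N\Delta_\mu(AQ^{-t}R^t,S)\le\frac\varepsilon{32}.\tag{3}$$
*In particular, the expectation of the left side is at most $\varepsilon/16$.*

*Proof.* Since $Q^{-1}=Q^\top$, the vector $AQ^{-t}x$ is polynomial of degree at most $n+1$ in the $2d^2$ entries of $(A,Q)$. Apply Lemma 1, with $\zeta=\varepsilon/(8\sqrt d)$, to the coordinates of $\overline{AQ^{-t}x}$ for all given pairs. This gives the stated list size. For the representative of $(S,R)$, no given pair lies in
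$$B_{A,Q}=\{(t,x):\|\overline{AQ^{-t}x}-\overline{SR^{-t}x}\|>\varepsilon/8\}.$$

Membership of a fixed pair in $B_{A,Q}$ is determined by the signs of two polynomials in $(A,Q)$ of degree at most $2n+2$. These sets therefore have $e^{O(d^2\ell)}$ traces on $2nm$ points, with an implied constant independent of $C_0$. Treat discarded inputs as a dummy point belonging to no set. If $(A,Q)$ violates (3), the expected number of hits in $B_{A,Q}$ is at least $\varepsilon Nm/(32J)\ge C_0d^2\ell/320$. Lemma 2 gives the claim for large $C_0$. The expectation bound follows from $1/(nm)\le\varepsilon/32$. ∎

**Theorem 2.** *From the inputs of the first $4N$ tasks one can construct a list $\mathcal L$ of $e^{O(d^4\ell)}$ classifier sequences such that, in every rotating environment,*
$$\mathbf E\min_{h\in\mathcal L}\max_{4N<t\le n}\mathrm{er}_t(h_t)\le\mathrm{er}^*+6d\varepsilon+\frac2{nm}.$$

*Proof.* Replace each input independently, with probability $1/2$, by a uniformly random unit vector. The inputs of task $t$ then have law $R^t\mu$, where $\mu$ is the equal mixture of the input marginal of $D$ and the uniform distribution. In particular, $\mathbf E_\mu\bar z\bar z^\top\succeq I/(2d)\succ\varepsilon I$.

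For the analysis, fix $w$ with $\mu\{\langle w,z\rangle=0\}=0$. Almost every $w$ has this property, and $D\{y\langle w,z\rangle\le0\}$ is upper semicontinuous in $w$. Such vectors therefore have errors arbitrarily close to $\mathrm{er}^*$. Let $S,u$ be given by Lemma 4. The construction itself does not use $w,S,u$ or $R$.

*Step 1: finding coordinates up to a rotation.* Apply Lemma 7 to the first $N$ tasks, with $p=1$ and $\Omega=GL(d)\times SO(d)$. The later steps are carried out for every matrix $A$ in the resulting list.

With probability at least $1-1/(nm)$, the representative $(A,Q)$ of $(S,R)$ satisfies (3). Condition on such an outcome and consider this $A$. Choose a time $t_*$ with a smallest summand in (3), and put $O_1=Q^{-t_*}R^{t_*}$ and $S_1=AO_1$. Outside a set of measure $\varepsilon/32$, the directions of $S_1z$ and $Sz$ differ by at most $\varepsilon/8$. Their second moment matrices thus differ in norm by at most $\varepsilon/4+\varepsilon/32$, and Lemma 4 gives
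$$\mathbf E\,\overline{S_1z}\,\overline{S_1z}^{\top}\succeq\frac\varepsilon2I,\qquad
\mu\Big\{\operatorname{sign}(\langle w,z\rangle)\,\langle u,\overline{S_1z}\rangle<\frac{\sqrt\varepsilon}2\Big\}\le3d\varepsilon.\tag{4}$$

*Step 2: locating $k$ consecutive tasks.* Let $T=\{2N+1,\dots,2N+k\}$. For each $t\in T$ we construct a list $\mathcal G_t$ of rotations that is likely to contain a $G$ with
$$\Delta_\mu(AGR^t,S_1)\le\varepsilon/4.\tag{5}$$

A *design* consists of a uniform $i\in\{1,\dots,N\}$, a Haar rotation $V$, and independent uniform colors in $\{1,\dots,J\}$ for the inputs of tasks $t-i+1,\dots,t-i+N$. These tasks lie between $N+1$ and $4N$. Renumber them as $1,\dots,N$ and multiply their inputs by $V$. For each color, apply Lemma 7 to the inputs of that color, with
$$\Omega=\{(AO,Q):O,Q\in SO(d)\}.$$
For every listed $(AO,Q)$, add $OQ^{-i}V$ to $\mathcal G_t$. Repeat this for $J$ independent designs. Then $|\mathcal G_t|=e^{O(d^2\ell)}$.

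Consider one design and one color, and put $V'=VR^{t-i}$. Given $i$ and $V$, Lemma 7 applies with $p=1/J$, the distribution $V'\mu$, and the pair $(S_1V'^{-1},V'RV'^{-1})\in\Omega$. If $(AO,Q)$ represents this pair, the summands in (3) are
$$\delta_j=\Delta_\mu(AOQ^{-j}V'R^j,S_1),\qquad j=1,\dots,N.$$
Given $i$, the matrix $V'$ is Haar distributed, and the inputs of renumbered task $j$ are drawn from $V'R^j\mu$. Hence the law of $(\delta_1,\dots,\delta_N)$ does not depend on $i$, and
$$\mathbf E\,\delta_i=\frac1N\sum_j\mathbf E\,\delta_j\le\varepsilon/16 .$$
Moreover, $\delta_i$ is the left side of (5) for $G=OQ^{-i}V$. Say that the color *fails* if $\delta_i>\varepsilon/4$. This has probability at most $1/4$.

Given the design, different colors use disjoint inputs and fail independently. By Markov's inequality, with probability at least $1/2$ over the design, their conditional failure probabilities have mean at most $1/2$. Their product is then at most $2^{-J}$. At least one of the $J$ designs has this property, except with probability $2^{-J}$. The designs are independent of the data, so $\mathcal G_t$ contains a solution of (5) with probability at least $1-2^{1-J}$.

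By a union bound, with probability at least $1-1/(nm)$ there is such a solution $G_t$ for every $t\in T$. The matrix $AG_tR^tS_1^{-1}=A(G_tR^tO_1^{-1})A^{-1}$ is similar to a rotation. Lemma 5, with $v=\overline{S_1z}$ and $\alpha=\varepsilon/2$, gives
$$\|AG_tR^tS_1^{-1}\|\le K:=8d/\varepsilon\qquad(t\in T).\tag{6}$$

*Step 3: extrapolating.* For every tuple $(G_t)\in\prod_{t\in T}\mathcal G_t$, define
$$U_t(O,Q)=AG_tQ^tO^\top A^{-1},\qquad \Omega'=\{(O,Q)\in SO(d)^2:\max_{t\in T}\|U_t(O,Q)\|\le K\}.$$
Apply Lemma 1 on $\Omega'$ to the entries of the matrices $U_t/K$, $t\in T$, with
$$\zeta=\frac{\sqrt\varepsilon}{8dK^d(3n)^k}.$$
For each representative $(O,Q)$ and each $u'$ in a $\sqrt\varepsilon/8$-net of the unit sphere, add to $\mathcal L$ the sequence
$$h_t(x)=\operatorname{sign}\langle u',AOQ^{-t}x\rangle .$$
Also add one fixed sequence, so that the list is never empty.

There are $e^{O(d^2\ell)}$ choices of $A$ and $u'$, and $e^{O(kd^2\ell)}$ tuples. Since $\log(1/\zeta)=O(d^2\ell)$, each tuple yields $e^{O(d^4\ell)}$ representatives. This proves the size bound.

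For the tuple in (6), the pair $(O_1,R)$ belongs to $\Omega'$. Let $(O,Q)$ be its representative and set
$$X_t=AOQ^{-t}R^tS_1^{-1}-I.$$
For $t\in T$ we have
$$X_t=U_t(O,Q)^{-1}\big(U_t(O_1,R)-U_t(O,Q)\big).$$
The matrix $U_t(O,Q)$ has determinant one and norm at most $K$, so its inverse has norm at most $K^{d-1}$. The second factor has norm at most $dK\zeta$. Thus $\|X_t\|\le dK^d\zeta$ on $T$.

Diagonalizing $Q$ and $R$ over $\mathbb C$ expresses $X_t$ as in Lemma 6, with $d^2+1=k$ terms. Therefore $\|X_t\|\le\sqrt\varepsilon/8$ for all $4N<t\le n$.

Choose $u'$ within $\sqrt\varepsilon/8$ of $u$. Then $h_t(R^tz)$ is the sign of $\langle u',(I+X_t)\overline{S_1z}\rangle$, which differs from $\langle u,\overline{S_1z}\rangle$ by at most $\sqrt\varepsilon/4$. By (4), this sign equals $\operatorname{sign}\langle w,z\rangle$ outside a set of $\mu$-measure $3d\varepsilon$, and hence of $D$-measure at most $6d\varepsilon$. Adding the two failure probabilities and taking the infimum over $w$ completes the proof. ∎

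Aggregating this list gives our upper bound.

**Theorem 3.** *For all $d\ge2$, $n,m\ge1$ and $\lambda\in(0,1]$, there is a learner that in every rotating environment satisfies*
$$\mathbf E\,\mathrm{er}_n(h)\le(1+\lambda)\,\mathrm{er}^*+C\,\frac{d^4\ell}{\lambda nm}+C\,\frac{d^3\ell^2}{nm}.\tag{7}$$

*Proof.* If $n\ge10d^2$ and $\varepsilon<1/(2d)$, apply Lemma 3 to the list of Theorem 2, noting that $n-4N\ge n/5$. If $n\ge10d^2$ and $\varepsilon\ge1/(2d)$, the last term is at least one for large $C$.

If $n<10d^2$, minimize the empirical error on the last task. The relative VC bound gives expected error at most $\mathrm{er}^*+O(\sqrt{\mathrm{er}^*d\ell/m}+d\ell/m)$ [19, Section 5.1]. This is at most $(1+\lambda)\mathrm{er}^*+O(d\ell/(\lambda m))$, which implies (7). ∎

Both complexity terms in (7) vanish as $n\to\infty$ with $m$ fixed. For separable tasks, $\lambda=1$ gives error $\widetilde O(d^4/(nm))$. For arbitrary labels, tuning $\lambda$ gives excess error $\widetilde O(d^2/\sqrt{nm})$. In any fixed dimension, including the planar example of [1], these are the rates for $nm$ i.i.d. examples of the latest task, up to logarithms.

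## 4 Hard environments

We now show that the dimension dependence in the separable case cannot be improved. We use Le Cam's method, with two environments that differ by one fixed transformation.

**Lemma 8.** *Under $P$, let $x$ be uniform on the union of disjoint sets $B_+,B_-\subset\mathbb R^d$ of finite positive volume, and let $y$ be the label of the set containing $x$. Let $M,V$ have determinant one, and put $\Phi_j=M^jVM^{-j}$. Suppose that*
$$m\sum_{j=0}^{n-1}P\{\Phi_jx\notin B_y\}\le\frac12.\tag{8}$$
*Then, for one of the task sequences $D_t=M^{t-n}P$ and $D_t'=VD_t$, any given learner has expected error at least $\frac14P\{\Phi_0x\in B_{-y}\}$ on task $n$.*

*Proof.* The total variation distance between $D_{n-j}$ and $D'_{n-j}$ equals that between $P$ and $\Phi_jP$. Since $\Phi_j$ preserves volume, this distance is $P\{\Phi_jx\notin B_y\}$. By (8), the two data sets can be coupled to agree with probability at least $1/2$.

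On the image under $\Phi_0$ of $\{x:\Phi_0x\in B_{-y}\}$, the distributions $D_n$ and $D_n'$ have equal input densities and opposite labels. The two errors of any classifier therefore sum to at least $P\{\Phi_0x\in B_{-y}\}$. The coupling loses a factor of two, as does passing from the sum to the larger term. ∎

The next lemma provides an infinitesimal rotation whose effect on the decision boundary is concentrated on the last few tasks. Put $a=\lfloor d/4\rfloor$ and $r=\max\{1,\lceil a^2/2\rceil\}$, so that $r\ge d^2/100$.

**Lemma 9.** *For $1\le L\le r$, there are $R\in SO(d)$, orthonormal vectors $w,z_0$, and a skew-symmetric $E$ with $\|E\|\le de^{2L}$, such that $q_j=\langle w,R^jER^{-j}z_0\rangle$ satisfies*
$$q_0=1,\qquad \sum_{j=0}^{n-1}|q_j|\le1+\frac{8n}{rL}.$$

*Proof.* For $d<4$, take $R=I$, any orthonormal $w,z_0$, and $E=wz_0^\top-z_0w^\top$. Now let $d\ge4$.

Let $F$ be the polynomial of degree $r-1$ defined by the normalized Fejér kernel,
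$$F(\sin^2\phi)=\Big(\frac{\sin r\phi}{r\sin\phi}\Big)^2 .$$
It satisfies $F(0)=1$ and $0\le F(v)\le\min\{1,1/(r^2v)\}$ on $(0,1]$. Substituting $\phi=\mathrm i\psi$ gives $0\le F(-\sinh^2\psi)\le e^{2r\psi}$ for $\psi\ge0$. Set $g=L/r\le1$ and
$$v(\varphi)=\tfrac14(1-\cos\varphi+g\sin\varphi),\qquad q(\varphi)=F(v(\varphi))^2 .$$
Then $q$ is a real trigonometric polynomial of degree at most $2(r-1)\le a^2-1$, with $q(0)=1$. Since $-g^2/8\le v\le1$ and $\psi\le\sinh\psi$, we have $0\le q\le e^{2L}$.

Let $\theta=\pi/(2n)$. For $0\le j<n$ we have $v(\theta j)\ge gj/(4n)$, so
$$\sum_{j=0}^{n-1}q(\theta j)\le1+\int_0^\infty\min\Big\{1,\Big(\frac{4n}{rLx}\Big)^2\Big\}dx=1+\frac{8n}{rL}.$$

It remains to realize $q(\theta j)$ as $q_j$. Write $q(\varphi)=\operatorname{Re}\sum_{h=0}^{a^2-1}c_he^{\mathrm ih\varphi}$ with $c_0$ real. By Parseval's identity, $\sum_h|c_h|^2\le2e^{4L}$. Identify $4a$ real coordinates with $\mathbb C^a\oplus\mathbb C^a$, let $p,l$ range over $0,\dots,a-1$, and put
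$$R^{-1}=\operatorname{diag}(e^{\mathrm i\theta ap})_p\oplus\operatorname{diag}(e^{-\mathrm i\theta l})_l,\qquad z_0=\frac{(\mathbf 1,0)}{\sqrt a},\qquad w=\frac{(0,\mathbf 1)}{\sqrt a},$$
$$E=\begin{pmatrix}0&-Z^*\\Z&0\end{pmatrix},\qquad Z_{lp}=a\,c_{ap+l}.$$
On any remaining coordinates let $R=I$ and $E=0$. Then $\|E\|\le\sqrt2\,ae^{2L}\le de^{2L}$, and
$$q_j=\langle R^{-j}w,ER^{-j}z_0\rangle=\operatorname{Re}\sum_{p,l}c_{ap+l}\,e^{\mathrm i(ap+l)\theta j}=q(\theta j).\qquad∎$$

We place the data in two thin boxes near $z_0$. They are wide enough to hide the motion parallel to the decision boundary, so essentially only the displacements $q_j$ are visible.

**Theorem 4.** *Let $0\le\gamma\le(dnm)^{-42}$ and $\Lambda=\min\{d^2,\log(1/\gamma)\}$, where $\log(1/0)=\infty$. Then*
$$\mathcal R_\gamma\ge\frac cm\min\Big\{1,\frac{d^2\Lambda}n\Big\}.$$

*Proof.* Apply Lemma 9 with $L=\min\{r,\frac18\log(1/\gamma)\}\ge1$, and set
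$$b=de^{2L},\qquad \sigma=\frac1{16bdn},\qquad \kappa=\frac1{2m\,(3+16n/(rL))}\le\frac16 .$$
Use coordinates $x=z_0+\sigma^2sw+\sigma\xi$, where $s\in\mathbb R$ and $\xi\in w^\perp$ is expressed in an orthonormal basis. Define
$$B_\pm=\{x:\ \kappa/4\le\pm s\le1+\kappa/4,\ \ \|\xi\|_\infty\le1\}.$$
On these boxes, $\|x-z_0\|\le\sigma\sqrt d$ and $\|x\|\le2$. We apply Lemma 8 with $M=R$ and $V=\exp(\sigma^2\kappa E)\in SO(d)$.

Both task sequences are rotating environments. Since $\kappa\ge1/(38nm)$, every point has normalized margin at least
$$\frac{\sigma^2\kappa}8>\frac{e^{-4L}}{2^{17}d^4n^3m}\ge e^{-4L}(dnm)^{-21}\ge\gamma .$$

We have $\Phi_j=\exp(\sigma^2\kappa R^jER^{-j})$. For a skew-symmetric $Y$, the bounds $\|e^Y-I\|\le\|Y\|$ and $\|e^Y-I-Y\|\le\|Y\|^2/2$ hold. Consequently, for $x$ in the boxes, the coordinates $(s',\xi')$ of $\Phi_jx$ satisfy
$$|s'-s-\kappa q_j|\le\kappa b\sigma\sqrt d+\kappa^2b^2\sigma^2\le\frac\kappa{8n},\qquad
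\|\xi'-\xi\|_\infty\le2\kappa b\sigma=\frac\kappa{8dn}.\tag{9}$$
A point can leave its box only if some coordinate is within its displacement of an endpoint. Hence
$$P\{\Phi_jx\notin B_y\}\le2\kappa|q_j|+\kappa/n.$$
Lemma 9 and the choice of $\kappa$ now give (8).

Finally, $q_0=1$. By (9), every point with $-\kappa/2\le s\le-\kappa/4$ and $\|\xi\|_\infty\le1-\kappa/(8dn)$ is mapped by $\Phi_0$ from $B_-$ into $B_+$. These points have probability at least $(\kappa/8)(1-\kappa/8)\ge\kappa/9$. Lemma 8 yields $\mathcal R_\gamma\ge\kappa/36$, and the claim follows from $rL\ge10^{-4}d^2\Lambda$. ∎

Theorems 1, 3 and 4 together answer our question.

**Theorem 5.** *Let $0\le\gamma\le(dnm)^{-42}$, $\Lambda=\min\{d^2,\log(1/\gamma)\}$ and $n\ge d^2\Lambda$. Then*
$$c\,\frac{d^2\Lambda}{nm}\ \le\ \mathcal R_\gamma\ \le\ C\,\frac{d^2\Lambda}{nm}\,\log^2(3nm).$$
*If also $\gamma\ge e^{-d^2}$, the factor $\log^2(3nm)$ can be omitted. With one example per task and no margin assumption, for every $n$,*
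$$c\min\{1,d^4/n\}\le\mathcal R_0\le C\min\{1,d^4/n\}\log^2(3n).$$

In this range, discretizing the rotation is optimal down to margin $e^{-d^2}$. Beyond that point, further shrinking the margin costs at most a factor $O(\log^2(3nm))$.

The fourth power is specific to the goal of solving the *latest* task. In a separable environment, take any sequence $\operatorname{sign}\langle Q^tv,x\rangle$ that separates all observed examples. Warren's theorem and Lemma 2 bound its expected average error over the $n$ tasks by $O(d^2\ell/(nm))$. Theorem 5 shows that, up to logarithms, every learner can be forced to do $d^2$ times worse on task $n$.

We close with a planar example showing that a constant law of change is not sufficient by itself. Replace the rotation by $M=\operatorname{diag}(2,1/2)$, and take
$$B_+=[1,2]\times(0,1],\qquad B_-=[1,2]\times[-1,0),\qquad V(x_1,x_2)=(x_1,x_2+\kappa x_1),$$
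with $\kappa=1/(6m)$. Then $\Phi_j(x_1,x_2)=(x_1,x_2+\kappa4^{-j}x_1)$. We have $P\{\Phi_jx\notin B_y\}\le2\kappa4^{-j}$, so (8) holds for every $n$. Also, $P\{\Phi_0x\in B_{-y}\}\ge\kappa/2$. By Lemma 8, separable tasks related by an unknown matrix of determinant one force expected error at least $1/(48m)$, however many tasks are observed.

## 5 Conclusion

We have shown that linear classification tasks related by a constant unknown rotation can be pooled without any assumption on the data distribution. In fixed dimension, this recovers the i.i.d. rates up to logarithms. For separable tasks, the optimal dimension factor is $d^4$, and we have determined how it depends on a small margin.

Three questions remain open. Our learner enumerates an exponentially long list, and we do not know whether an efficient learner can match it. For noisy labels, we have not determined the optimal dependence on $d$. Finally, when $m$ is large and $n<d^4$, our upper and lower bounds for $\mathcal R_0$ need not match.
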